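# Pooled Deployment Suites: A Square-Root Law for Weak ε-Nets on Integer Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A serving stack can gain a configuration that helps half of its deployments while no published score moves. We ask how many task mixtures a public suite must report to reveal every configuration, of every system, that helps an ε share of deployments. Such a suite is exactly a weak ε-net for convex sets, and the best published bound we know for general point sets in dimension $d$ is about $\varepsilon^{-(d-1/2)}$. Suppose each deployment is a log over $T$ tasks with at most $M$ requests per task. For *every* distribution of logs and every $\varepsilon\le 1/2$, we show that $\exp\big(O(\sqrt{T\ln(TM)\ln(1/\varepsilon)})\big)$ mixtures suffice, each obtained by pooling random logs. No margin or smoothness is assumed. For $M\ge T\ge 25$ and $M^{-T}\le\varepsilon\le 1/M$, this is optimal up to the constant in the exponent. At $\varepsilon=1/M$ the worst-case size is then $\varepsilon^{-\Theta(\sqrt T)}$, against $\varepsilon^{-\Theta(T)}$ for suites made of the deployments themselves. Geometrically, every subset of a $d$-dimensional integer grid of side $\varepsilon^{-\alpha}$ has a weak ε-net of size $O_{\alpha,d}(\varepsilon^{-\sqrt{2\alpha d}-1})$. For fixed ε, every subset of $\{0,1\}^d$ has one of size $\exp(O(\sqrt{d\ln d}))$. Point sets of unbounded precision remain open.

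## 1 Introduction

The maintainer of a leaderboard holds traffic logs from many sites, each recording how often a site meets each of $T$ tasks. She picks a list of task mixtures, announces it, and scores every submitted system at each one. Later a vendor adds a routing option that lowers risk at a tenth of all sites. She would like at least one of her numbers to change, however the vendor's system was built.

Anonymous (2027) shows that a finite list cannot reveal every improvement, and that bounding the *size* of a hidden improvement takes a number of conditions exponential in $T$. Those results concern the existence of a bad mixture, which may be one that no site has. The maintainer's concern is the number of sites affected.

*How large must a suite be before no invisible configuration can help an ε share of deployments?*

When deployments are logs with counts up to $M$, the worst-case size $N$ satisfies

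$$\ln N=\Theta\Big(\sqrt{T\ln M\cdot\ln(1/\varepsilon)}\Big)\qquad\text{for } M\ge T\ge25,\quad M^{-T}\le\varepsilon\le 1/M. \tag{1}$$

There are two obvious bounds on $\ln N$. Listing every possible log gives about $T\ln M$, and covering $1/\varepsilon$ distinct sites needs about $\ln(1/\varepsilon)$. Equation (1) says that the truth is their geometric mean, up to a constant factor.

The geometric problem is an old one. Anonymous (2027, Lemma 2) observed that a new configuration is used on a convex set of mixtures. A list meeting every convex set of mass ε is a *weak ε-net* (Haussler and Welzl, 1987; Alon et al., 1992). In $\mathbb R^d$, nets of size $\varepsilon^{-(d-1/2)-o(1)}$ always exist (Rubin, 2021), while Bhore et al. (2026) recently showed that the exponent must be at least $\sqrt{d/2}-O(1)$. For fixed small ε and growing $d$, the lower bound is $\exp(\Omega(\sqrt d))$ (Matoušek, 2002). We show that for points of bounded precision the square root also appears in the upper bound.

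The main idea is that **the sum of several logs can usually be rebuilt from other logs, so it stays inside a convex set from which a few points have been removed.** Our contributions are the following.

1. **A bound on weak nets by sumsets (Section 3).** For any distribution on a finite real set $P$, random pools of at most $k$ points form a weak ε-net of size $|kP|^{1/k}\varepsilon^{-(k+1)/2}$, up to a factor $T2^{O(k)}$ and logarithms (Theorem 1). Here $kP$ is the set of $k$-fold sums.

2. **Square-root exponents on grids (Section 3).** On a grid of side $\varepsilon^{-\alpha}$ the exponent is at most $\sqrt{2\alpha d}+1$. This is below $d-1/2$ for all $\alpha\le(d-3)/2$. For fixed ε, nets are subexponential in $d$ whenever coordinates have $o(d)$ bits (Corollary 1).

3. **Matching lower bounds (Section 4).** In the range of (1), no suite improves on pooling by more than a constant factor in the exponent. We also determine the cost of pooling fewer logs (Theorems 2 and 3).

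## 2 The Object, and What Completeness Means

**Systems and usage cells.** Let $\Omega=\Delta^{T-1}$ be the simplex of task mixtures, with $T\ge2$. A *configuration* is a vector $a\in[0,1]^T$ of per-task risks. A *system* is a finite nonempty set $A$ of configurations, with risk profile $r_A(\omega)=\min_{a\in A}\langle a,\omega\rangle$. Adding a configuration $a$ to $A$ lowers risk exactly on the *usage cell*

$$U(a,A)=\{\omega\in\Omega:\langle a,\omega\rangle<r_A(\omega)\}.$$

A *suite* is a finite set $\Omega_0\subset\Omega$. The addition is *invisible* if its usage cell misses $\Omega_0$.

**Definition 1 (Completeness in mass).** A suite is *ε-complete* for a deployment distribution $\mu$ if every invisible addition to every system has $\mu(U(a,A))<\varepsilon$.

The system may be arbitrarily large and may be chosen after the suite is announced. The definition also constrains comparisons. If $A$ scores at least as well as $A'$ throughout an ε-complete suite, then each configuration of $A'$ beats $A$ on less than an ε share of deployments.

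**Proposition 1 (Complete suites are weak nets).** *Let $\mu$ have finite support. A suite is ε-complete if and only if it meets every convex set of $\mu$-mass at least ε.*

*Proof.* Usage cells are convex, which gives one direction. Conversely, suppose a convex set of mass at least ε misses $\Omega_0$, and let $Q$ be the convex hull of the support points in it. Affine functions on $\Omega$ are restrictions of linear ones. So for each $z\in\Omega_0$, strict separation gives $u_z\in[-\frac12,\frac12]^T$ with $\langle u_z,z\rangle<0$ and $\langle u_z,\cdot\rangle>0$ on $Q$. Take $a=\frac12\mathbf 1$ and $A=\{\mathbf 1\}\cup\{a+u_z:z\in\Omega_0\}$. Then $U(a,A)$ contains $Q$ and misses $\Omega_0$. □

**Logs and pools.** A *log* is a nonzero vector $x\in\{0,\dots,M\}^T$, and its mixture is $[x]=x/\|x\|_1$. A distribution on logs induces one on $\Omega$, and we write $\mu$ for both. The *pool* of $x_1,\dots,x_j$ is the mixture $[x_1+\dots+x_j]$.

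Let $N(T,M,\varepsilon)$ be the least number such that every distribution on logs has an ε-complete suite of at most that size. Define $N_k(T,M,\varepsilon)$ likewise, with each condition required to be a convex combination of at most $k$ mixtures from the support of $\mu$. Pools of at most $k$ logs qualify, and $N\le N_k$.

Throughout, $d=T-1$ and $L=\ln(1/\varepsilon)$. The letters $C$ and $c$ denote positive absolute constants.

*Remark 1 (The classical problem).* Let $f(d,M,\varepsilon)$ be the worst-case size of a smallest weak ε-net for a distribution on $\{0,\dots,M\}^d$, with net points allowed anywhere in $\mathbb R^d$. The map $y\mapsto[(y,1)]$ is injective on the nonnegative orthant. It carries convex hulls onto convex hulls and averages to pools. Net points outside the hull of the support can be discarded, so $f(d,M,\varepsilon)\le N(d+1,M,\varepsilon)$. We prove upper bounds for logs and lower bounds on $\{0,\dots,M\}^d$, so each holds in both settings.

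## 3 What a Pooled Suite Sees

A suite of sampled logs is easy to defeat. If the mixtures are in convex position, the hull of the unsampled ones contains no sampled one. Pools escape this as soon as different tuples of logs tend to have the same sum. The relevant quantity is therefore the size of

$$kP=\{x_1+\dots+x_k:x_i\in P\}.$$

**Theorem 1 (Pooling bound).** *Let $\mu$ be any distribution on a finite set $P\subset\mathbb R^T_{\ge0}\setminus\{0\}$. Let $k\ge1$ be an integer, let $0<\varepsilon\le1$, and put*

$$W=|kP|^{1/k}\,\varepsilon^{-(k+1)/2}. \tag{2}$$

*For each $j=1,\dots,k$, draw $n$ independent pools, each of $j$ independent samples from $\mu$, where*

$$n\ge C\,T\,k^3\,4^k\,W\ln^2(2W).$$

*With probability at least $0.99$, these $kn$ mixtures form an ε-complete suite.*

The construction needs only samples from $\mu$ and an upper bound on $|kP|$. Its points lie *in* every heavy convex set, including sets of zero volume.

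The proof (Appendix B.1) has three steps. Fix a heavy convex set and sample $k$ logs from inside it.

1. Since there are few possible sums, some sub-tuple typically has a sum that reveals little about each of its members.
2. Such sums are deep: every halfspace containing one carries substantial mass from inside the convex set. A short list of logs therefore generates a cone containing many of them.
3. There are few short lists, so a union bound over them replaces the unaffordable union bound over convex sets.

For logs, $|kP|\le(kM+1)^T$. The first factor in (2) then falls with $k$ while the second rises, and balancing them produces the square root.

**Corollary 1 (Square-root exponents).**

*(a) Let $M,k\ge1$ and $0<\varepsilon\le1/2$, and put $h=T\ln(TM+1)$. Then*

$$\ln N_k(T,M,\varepsilon)\le C\Big(\frac hk+\sqrt{hL}\Big),\qquad \ln N(T,M,\varepsilon)\le C\sqrt{hL}.$$

*(b) Fix $d\ge1$ and $\alpha>0$. If $M\le\varepsilon^{-\alpha}$, then*

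$$f(d,M,\varepsilon)=O_{\alpha,d}\big(\varepsilon^{-\sqrt{2\alpha d}-1}\big).$$

For example, on a grid of side $1/\varepsilon$ in dimension 50 the exponent is at most 11, where the general bound gives 49.5. The proof is in Appendix B.2.

## 4 What Every Small Suite Misses

Pooling is a crude design, and one might hope that carefully placed conditions would do much better. One might also hope that pools of bounded size would be enough. The next theorem limits both possibilities.

**Theorem 2 (Lower bounds).** *Each bound below is witnessed by the uniform distribution on a subset of $\{0,\dots,M\}^d$.*

*(a) If $M\ge T\ge25$ and $M^{-T}\le\varepsilon\le1/M$, then $\ln N(T,M,\varepsilon)\ge c\sqrt{TL\ln M}$.*

*(b) If $M\ge1$, $T\ge25$ and $2^{-T}\le\varepsilon\le1/8$, then $\ln N(T,M,\varepsilon)\ge c\sqrt{TL}$.*

*(c) If $M\ge1$, $3k^2\le d$ and $\varepsilon\le1/2$, then $N_k(T,M,\varepsilon)\ge\frac12(M+1)^{d/(12k)}$.*

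The square-root growth in (a) is due to Bhore et al. (2026), and that in (b) to Matoušek (2002). We need versions with bounded coordinates and constants uniform in all parameters, and prove them in Appendix B.3. Combining these bounds with the upper bound gives the main conclusion.

**Theorem 3 (The square-root law).** *Let $M\ge T\ge25$ and $M^{-T}\le\varepsilon\le1/M$. With absolute implied constants, and for every $k\ge1$,*

$$\ln N(T,M,\varepsilon)=\Theta\big(\sqrt{TL\ln M}\big),\qquad 
\ln N_k(T,M,\varepsilon)=\Theta\Big(\frac{T\ln M}{k}+\sqrt{TL\ln M}\Big).$$

*The first estimate also holds for $\ln f(T-1,M,\varepsilon)$.*

*Proof.* Here $h\le3T\ln M$, so Corollary 1(a) gives the upper bounds. Theorem 2(a) gives the lower bound $c\sqrt{TL\ln M}$ for all three quantities, and in particular $N_k\ge2$. It remains to show $T\ln M/k\le C\ln N_k$. If $3k^2\le d$, this follows from Theorem 2(c). Otherwise, since $L\ge\ln M$,

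$$T\ln M/k\le C\sqrt T\ln M\le C\sqrt{TL\ln M}. \qquad\square$$

In words, at $\varepsilon=1/M$ a suite that reports only actual deployments needs $\varepsilon^{-\Theta(T)}$ conditions in the worst case. Pooling $k$ of them divides the exponent by order $k$, until $k$ reaches order $\sqrt T$. Beyond that point, no choice of conditions lowers the order further.

## 5 Discussion

A single deployer does best to evaluate at its own mixture. A public suite has a different job, because it must vouch for sites it does not list against systems built after it appears. For that job, blends of sites can be exponentially more economical than the sites themselves. Random blends already achieve the best worst-case order of the exponent in the range of Theorem 3.

**Scope.** The guarantee holds per configuration, so $m$ invisible additions are only guaranteed to help less than an $m\varepsilon$ share together. The lower bounds count strict improvements of any size, and their systems have about as many configurations as the suite has conditions. For systems with few configurations, ordinary VC bounds give much smaller suites. Our bounds describe worst-case growth and are far above the size of current leaderboards.

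**What remains open.** We do not determine the weak-net exponent for arbitrary real point sets. When $\ln M$ is much larger than $L$, our bounds no longer match. For 0/1 points and fixed $\varepsilon\le1/8$ they differ by a factor $\sqrt{\ln d}$ in the exponent.

Corollary 1 does restrict where much harder examples can be found. Integer point sets with exponent linear in $d$ would need coordinates of size $\varepsilon^{-\Omega(d)}$. For fixed ε, sets requiring $2^{\Omega(d)}$ net points would need $\Omega(d)$ bits per coordinate.

## References

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64, 2020.

N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1, 1992.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

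Anonymous. Deployment-aware model selection. Submission to ICLR, 2027.

S. Bhore, R. Browne, and D. W. Zheng. Strong lower bounds for weak epsilon-nets. arXiv:2610.40982, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

B. Bukh, J. Matoušek, and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 182, 2011.

B. Chazelle, H. Edelsbrunner, M. Grigni, L. Guibas, M. Sharir, and E. Welzl. Improved bounds on weak ε-nets for convex sets. *Discrete & Computational Geometry*, 13, 1995.

G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

J. Erickson. New lower bounds for halfspace emptiness. In *FOCS*, 1996.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

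S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 2023.

J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete & Computational Geometry*, 28, 2002.

M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete & Computational Geometry*, 61, 2019.

N. Rubin. Stronger bounds for weak epsilon-nets in higher dimensions. In *STOC*, 2021. arXiv:2104.12654.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.

## A Related Work

**Weak nets.** Alon et al. (1992) proved that the size of a weak net can be bounded in terms of $d$ and ε alone. Chazelle et al. (1995) obtained exponent $d$ up to logarithms, and Rubin (2021) obtained any exponent above $d-1/2$. These results hold for all real point sets, which our grid bounds do not. The lower bound $\varepsilon^{-1}\log^{d-1}(1/\varepsilon)$ of Bukh et al. (2011) stood until the polynomial improvement of Bhore et al. (2026). Adiprasito et al. (2020) obtain dimension-free nets that come *near* every heavy convex set. Definition 1 requires a point inside it.

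**Borrowed tools.** The maximizing sub-tuple in Lemma 1 is modelled on the passage to a spread family in proofs of the sunflower lemma (Alweiss et al., 2021). The fact that a net for halfspaces contains all deep points in its hull is standard; see Naszódi (2019) and Hayakawa et al. (2023). The lower bounds combine a grid of the kind used by Elekes (2002), the squaring of hyperplanes into faces (Erickson, 1996), and rectangle counting on vertex–face incidences in the spirit of Yannakakis (1991). The new step is to deduce depth from the scarcity of sums, which yields Theorem 1.

## B Proofs of the Main Results

### B.1 The pooling bound (Theorem 1)

Besides Farkas' lemma, we use one outside result.

**Fact (ε-net theorem; Haussler and Welzl, 1987; Blumer et al., 1989).** *There is an absolute constant $C_0$ with the following property. For every finitely supported distribution $\nu$ on $\mathbb R^T$ and every $0<\delta\le1$, some set of at most $C_0T\delta^{-1}\ln(2/\delta)$ support points meets every open halfspace of $\nu$-mass at least $\delta$.*

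Fix $P$, $k$ and ε. For $1\le j\le k$, put

$$R=|kP|,\qquad K_j=2W\varepsilon^j,\qquad \theta=2^{-k-2},\qquad \delta_j=\frac{\theta}{kK_j}.$$

By (2),

$$K_1K_2\cdots K_k=2^kW^k\varepsilon^{k(k+1)/2}=2^kR\ge2R. \tag{3}$$

Let $\nu$ be any distribution on $P$, and let $X_1,\dots,X_k$ be independent samples from it. Write $\Sigma_j=X_1+\dots+X_j$ and $p_j(s)=\Pr[\Sigma_j=s]$, with $p_0$ the point mass at $0$.

Call a tuple $(x_1,\dots,x_j)$ of support points with sum $s$ *balanced* if

$$p_{j-1}(s-x_i)\le K_j\,p_j(s)\qquad\text{for every } i\le j. \tag{4}$$

By Bayes' rule, whenever $p_j(s)>0$,

$$\Pr[X_i=x\mid\Sigma_j=s]=\nu(x)\,\frac{p_{j-1}(s-x)}{p_j(s)}. \tag{5}$$

So (4) says that learning the sum raises the probability of each member by a factor of at most $K_j$.

**Lemma 1 (Balanced tuples are common).** *For some $j\in\{1,\dots,k\}$, the tuple $(X_1,\dots,X_j)$ is balanced with probability at least $2\theta$.*

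*Proof.* The sum $\Sigma_k$ takes at most $R$ values. Hence $p_k(\Sigma_k)>1/(2R)$ with probability at least $1/2$. Fix an outcome where this holds. Give each $I\subseteq\{1,\dots,k\}$ the weight

$$w(I)=K_1\cdots K_{|I|}\;p_{|I|}\Big(\sum_{i\in I}X_i\Big).$$

The empty set has weight 1, and by (3) the full set has weight greater than 1. A set $I$ of maximum weight is therefore nonempty. For $i\in I$, the inequality $w(I\setminus\{i\})\le w(I)$ is exactly (4). So $(X_i)_{i\in I}$ is balanced.

There are fewer than $2^k$ nonempty sets $I$. Some fixed $I$ thus gives a balanced tuple with probability at least $2^{-k-1}=2\theta$. Take $j=|I|$. □

**Lemma 2 (A short list generates many sums).** *There are an index $j\in\{1,\dots,k\}$ with $\delta_j\le1$ and a nonempty set $Y\subseteq\operatorname{supp}\nu$ such that*

$$|Y|\le m_j:=\big\lceil C_0T\delta_j^{-1}\ln(2/\delta_j)\big\rceil,\qquad \Pr[\Sigma_j\in\operatorname{cone}Y]\ge\theta.$$

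*Proof.* Take $j$ from Lemma 1, and let $E$ be the event that $(X_1,\dots,X_j)$ is balanced. Put

$$G=\{s:p_j(s)>0,\ \Pr[E\mid\Sigma_j=s]\ge\theta\}.$$

Since $2\theta\le\Pr[E]\le\Pr[\Sigma_j\in G]+\theta$, we have $\Pr[\Sigma_j\in G]\ge\theta$.

*Step 1 (points of $G$ are deep).* Let $s\in G$, and let $u$ be any linear functional with $u(s)>0$. Every tuple with sum $s$ has a member on which $u$ is positive. On $E$, that member also satisfies (4). By (5),

$$\theta\le\sum_{i=1}^j\Pr[E,\ u(X_i)>0\mid\Sigma_j=s]\le jK_j\,\nu\{u>0\}.$$

Therefore

$$s\in G,\ u(s)>0\quad\Longrightarrow\quad\nu\{u>0\}\ge\delta_j. \tag{6}$$

The set $G$ is nonempty, and the sum of coordinates is positive on it. So (6) also gives $\delta_j\le1$.

*Step 2 (one small cone contains $G$).* Let $Y$ be given by the Fact with $\delta=\delta_j$. It is nonempty, because some open halfspace has mass 1. Suppose some $s\in G$ lies outside $\operatorname{cone}Y$. Farkas' lemma gives a linear $u$ with $u(s)>0$ and $u\le0$ on $Y$. By (6), the halfspace $\{u>0\}$ has mass at least $\delta_j$, yet it misses $Y$. This is a contradiction, so $G\subseteq\operatorname{cone}Y$. □

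*Proof of Theorem 1.* Call a pair $(j,Y)$ a *core* if:

- $1\le j\le k$ and $\delta_j\le1$;
- $Y\subseteq P$ and $1\le|Y|\le m_j$;
- the sum of $j$ independent samples from $\mu$ lies in $\operatorname{cone}Y$ with probability at least $\theta\varepsilon^j$.

The family of cores is fixed before the suite is drawn.

*Step 1 (every heavy convex set contains a core).* Let $U\subseteq\Omega$ be convex with $\mu(U)\ge\varepsilon$. Let $\nu$ be $\mu$ conditioned on $[x]\in U$, and take $(j,Y)$ from Lemma 2.

With probability at least $\varepsilon^j$, all of $j$ independent samples from $\mu$ have their mixtures in $U$. Conditionally on this, they are independent samples from $\nu$. So $(j,Y)$ is a core.

For every nonzero $s\in\operatorname{cone}Y$, the mixture $[s]$ is a convex combination of the mixtures $[y]$ with $y\in Y$. Hence $[s]\in U$.

*Step 2 (the suite hits every core).* For each $j$ there are at most $|P|^{m_j}$ cores. The $n$ sampled sums of length $j$ all miss a given core's cone with probability at most $\exp(-n\theta\varepsilon^j)$. It therefore suffices to check that

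$$n\theta\varepsilon^j\ge m_j\ln|P|+\ln(100k)\qquad\text{whenever }\delta_j\le1. \tag{7}$$

We have $\delta_j^{-1}=k2^{k+3}W\varepsilon^j$. Since $W\ge1$, this gives $\ln(2/\delta_j)\le6k\ln(2W)$. Since $\delta_j\le1$, the ceiling in $m_j$ costs only a constant factor, and so

$$m_j\le C_1Tk^22^kW\varepsilon^j\ln(2W).$$

Also $\ln|P|\le\ln R\le k\ln W$ and $m_j\ge1$. The right side of (7) is thus at most

$$C_2\,m_j\,k\ln(2W)\le C_1C_2\,Tk^32^kW\varepsilon^j\ln^2(2W).$$

So (7) holds when the constant in the theorem is at least $4C_1C_2$.

With probability at least $0.99$, then, the cone of every core contains a sampled sum. These sums are nonzero, so by Step 1 the suite meets every convex set of mass at least ε. Proposition 1 completes the proof. □

### B.2 Square-root exponents (Corollary 1)

*(a)* If $L>h$, list the whole support. It has at most $(M+1)^T\le e^h\le e^{\sqrt{hL}}$ points. So assume $L\le h$.

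For every integer $t\ge1$,

$$\frac1t\ln|tP|\le\frac Tt\ln(tM+1)\le\frac ht+1.$$

The second inequality is immediate for $t\le T$. For $t>T$ it follows from $tM+1\le(t/T)(TM+1)$ and $(T/t)\ln(t/T)\le1$.

Since $L\ge\ln2$, Theorem 1 with pools of at most $t$ logs gives

$$\ln N_t\le C(\ln T+h/t+tL).$$

Take $t=\min\{k,\lceil\sqrt{h/L}\rceil\}$. Then $h/t\le h/k+\sqrt{hL}$ and $tL\le2\sqrt{hL}$, while $\ln T\le C\sqrt{hL}$. As $N_k\le N_t$, this proves the first bound. Taking $k$ large proves the second.

*(b)* Use the logs $(y,1)$ of Remark 1. Their last coordinate is constant, so $|kP|\le(kM+1)^d$. With $k=\lceil\sqrt{2\alpha d}\rceil$,

$$W=O_{\alpha,d}\big(\varepsilon^{-\alpha d/k-(k+1)/2}\big),\qquad \frac{\alpha d}{k}+\frac{k+1}{2}<\sqrt{2\alpha d}+1.$$

The strict inequality absorbs the factor $\ln^2(2W)$. □

### B.3 Lower bounds (Theorem 2)

We work with the uniform distribution on a finite set $P\subset\mathbb R^d$ and transfer the results by Remark 1. Constructions in fewer than $d$ dimensions are padded with zeros.

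For $z\in\operatorname{conv}P$, let $F(z)$ be the set of points of $P$ that receive positive weight in some convex representation of $z$. Two properties are immediate.

- **(F1)** If $P'\subseteq P$ is disjoint from $F(z)$, then $z\notin\operatorname{conv}P'$.
- **(F2)** If an affine function is nonnegative on $P$ and vanishes at $z$, then it vanishes on $F(z)$.

We also use the following count. An affine subspace of dimension $e$ contains at most $B^e$ points of a grid $\{0,\dots,B-1\}^q$, because it projects injectively onto some $e$ coordinates.

A *face* is the zero set in $P$ of an affine function that is nonnegative on $P$. Given faces $(S_v)_{v\in V}$, a *rectangle* is a pair $P'\subseteq P$, $V'\subseteq V$ with $P'\subseteq S_v$ for all $v\in V'$.

**Lemma 3 (Counting rectangles).** *Suppose $|S_v|\ge2\varepsilon|P|$ for all $v$, and $|P'||V'|\le\rho$ for every rectangle. Then every weak ε-net has at least $\sum_v|S_v|/(2\rho)$ points.*

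*Proof.* Let $Z\subseteq\operatorname{conv}P$ be a weak ε-net. From $S_v$ remove $F(z)$ for each $z\in Z\cap\operatorname{conv}S_v$. By (F1), the hull of what remains misses $Z$. So fewer than $\varepsilon|P|\le|S_v|/2$ points remain, and

$$\sum_{z\in Z\cap\operatorname{conv}S_v}|F(z)|\ge|S_v|/2.$$

Put $V(z)=\{v:z\in\operatorname{conv}S_v\}$. By (F2), the pair $F(z),V(z)$ is a rectangle. Summing over $v$ gives

$$\rho|Z|\ge\sum_{z\in Z}|F(z)||V(z)|\ge\tfrac12\sum_v|S_v|. \qquad\square$$

*Proof of Theorem 2(a).* Put $\ell=L/\ln M\in[1,T]$, and set

$$b=\min\{\lfloor\ell\rfloor,\lfloor d/6\rfloor\},\qquad q=\big\lfloor\sqrt{d/(6b)}\big\rfloor,\qquad B=\lfloor M^{1/4}\rfloor.$$

Since $M\ge T\ge25$, these satisfy

$$b\ge\ell/12,\qquad qb\ge\max\Big\{2,\tfrac12\sqrt{db/6}\Big\},\qquad B\ge\max\{2,M^{1/8}\},\qquad qB^2\le M/2.$$

*The points.* A *block* is a pair $(x,y)$ with $x\in\{0,\dots,B-1\}^q$ and $y\in\{0,\dots,qB^2-1\}$. Every degree-two monomial in $(x,y)$ is less than $M^2$. Encode the block by the two base-$M$ digits of each such monomial.

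This encoding is injective and uses $(q+1)(q+2)\le6q^2$ coordinates. Every quadratic form in $(x,y)$ is a linear function of it. Let $P$ consist of the encodings of all $b$-tuples of blocks. It uses at most $6bq^2\le d$ coordinates.

*The faces.* For $v=(v_1,\dots,v_b)$ with each $v_i\in\{0,\dots,B-1\}^q$, let $S_v$ be the zero set of

$$\sum_{i=1}^b\big(y_i-\langle v_i,x_i\rangle\big)^2.$$

This is a face. Since $0\le\langle v_i,x_i\rangle<qB^2$, it has exactly $B^{qb}$ points. Its share of $P$ is

$$(qB^2)^{-b}\ge2M^{-b}\ge2M^{-\ell}=2\varepsilon.$$

There are $B^{qb}$ indices $v$, so $\sum_v|S_v|=B^{2qb}$.

*The rectangles.* Project a rectangle with both sides nonempty onto block $i$. We obtain pairs $(x,y)$ and vectors $v_i$, with $y=\langle v_i,x\rangle$ for every pair and every vector. In particular $x$ determines $y$.

If the vectors $x$ span a space of dimension $e$, there are at most $B^e$ pairs. All differences of the vectors $v_i$ are orthogonal to that space, so there are at most $B^{q-e}$ such vectors. Multiplying over the blocks shows that we may take $\rho=B^{qb}$.

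Lemma 3 now gives at least $\frac12B^{qb}\ge B^{qb/2}$ net points. Finally, $qb\ln B\ge c\sqrt{T\ell}\,\ln M=c\sqrt{TL\ln M}$. □

*Proof of Theorem 2(b).* Set

$$t=\min\{\lfloor\log_8(1/\varepsilon)\rfloor,\lfloor d/4\rfloor\},\qquad q=\lfloor\sqrt{d/t}\rfloor,\qquad b=qt.$$

Then $t\ge\max\{1,cL\}$, $q\ge2$ and $b\ge\frac12\sqrt{dt}$.

Encode $x\in\{1,\dots,q\}^b$ by one indicator vector per entry. This gives a set $P\subseteq\{0,1\}^{qb}$, and $qb\le d$. For $v\in\{1,\dots,q\}^b$, the number of indices with $x_i=v_i$ is a nonnegative linear function of the encoding. Its zero set $S_v$ is a face with share

$$(1-1/q)^{qt}\ge4^{-t}\ge2\varepsilon.$$

In a rectangle, the values of $x_i$ and of $v_i$ form disjoint subsets of $\{1,\dots,q\}$. So we may take $\rho=(q^2/4)^b$. Since $\sum_v|S_v|=(q(q-1))^b$, Lemma 3 gives at least

$$\tfrac12\big(4(1-1/q)\big)^b\ge2^{b-1}\ge2^{b/2}$$

net points. □

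*Proof of Theorem 2(c).* Put $B=\lfloor\sqrt M\rfloor+1$ and $b=\lfloor d/(3k^2)\rfloor$. Then $B^2\ge M+1$ and $b\ge d/(6k^2)$.

Let $P$ consist of all tuples $(x_1,\dots,x_b)$ with $x_i\in\{0,\dots,B-1\}^{2k}$, each $x_i$ encoded by its degree-two monomials. The encoding is injective, its entries are at most $M$, and it uses $bk(2k+1)\le d$ coordinates.

Let $z$ be a convex combination of at most $k$ points of $P$. Let $E_i$ be the linear span of their $i$-th vectors, so $\dim E_i\le k$. The function $\sum_i\operatorname{dist}(x_i,E_i)^2$ is linear in the encoding, nonnegative on $P$, and zero at $z$. By (F2),

$$|F(z)|\le B^{kb}=B^{-kb}|P|.$$

Suppose a suite has at most $\frac12B^{kb}$ such points. Removing all their sets $F(z)$ leaves at least half of $P$, and by (F1) the hull of the remainder misses the suite. Hence

$$N_k>\tfrac12B^{kb}\ge\tfrac12(M+1)^{d/(12k)}. \qquad\square$$
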